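# Dual Encoders of Rate-1 Binary Convolutional Codes With and Without Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equiprobable information bits, the forward maximum a posteriori probability (MAP) decoder of a rate-1 binary convolutional code is a *dual encoder*: a shift register that adds logarithms of soft symbols. It never subtracts them, and we ask what this restriction costs.

In memory, the cost is at most quasi-polynomial. If some exact forward decoder with continuous updates has $r$ real registers, then circular shift registers with 0/1 taps and total length $\exp(O(\ln^3 r/(\ln\ln r)^2))$ suffice. The same decomposition proves the log-rank conjecture for Toeplitz matrices.

In operations, the cost is exponential. With subtraction, every code of memory $n$ can be decoded with $O(n^2)$ linear operations per symbol. Without it, $O(\sqrt n\,2^{n/2})$ additions suffice. On long frames, every subtraction-free linear circuit needs $\Omega(2^{n/8})$ operations per symbol for an explicit family of codes, and $\Omega(2^{\epsilon n/80})$ for all but a fraction $8\epsilon+o(1)$ of the codes.

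## I. Introduction

Since their introduction by Elias [1], convolutional codes have combined a cheap encoder with an expensive optimal decoder. The encoder has $n$ binary registers. The Bahl-Cocke-Jelinek-Raviv (BCJR) algorithm [2], which gives the a posteriori probability of each information bit, updates $2^n$ state metrics at every step.

Li, You, Liew and Vucetic [3] showed that for rate-1 codes the forward recursion can be replaced by a shift register acting on logarithms of soft symbols. The construction was extended to non-binary codes in [4] and to rate-1/2 codes in [5]. Its difficulty is that a term occurring twice cancels in GF(2), but not in the complex field. The remedy in [3] is to multiply by a *minimum complementary polynomial*, after which no term occurs twice. The resulting complexity is linear in the new register length $N$, which can be as large as $2^n-1$.

The complex field offers a second remedy: an unwanted term can be subtracted. In terms of soft symbols this is a division, which fails on an erased symbol and takes the registers out of $[-1,1]$. In this paper we ask how much is lost by never subtracting, first in registers and then in operations.

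For general linear filters, the size of a nonnegative realization is not bounded by any function of the size $r$ of an unrestricted one [6]. Dual encoders have 0/1 impulse responses. Those with subtraction correspond to one-letter image-binary automata [7], and those without it to unambiguous automata. A single circular register then has length at most $2^r$ [7], and in fact at most $e^{(1+o(1))\sqrt{r\ln r}}$, the maximal finite order of an $r\times r$ integer matrix [8]. By Okhotin's results [9], it may need length $e^{\Omega((r\ln^2r)^{1/3})}$. Raskin's lower bound [10] rules out a polynomial conversion even with several circular registers, as noted in [7]. The closest upper bound known to us is the quasi-polynomial complementation of one-letter unambiguous automata [11], which starts from an automaton that is already subtraction-free.

We obtain a quasi-polynomial bound starting from an arbitrary continuous decoder. The key is that the spectrum of a rational periodic sequence is Galois invariant. A sequence of small rank is therefore a function of low degree in the Chinese-remainder digits of time, and the query arguments of Midrijanis [12] and Nisan and Szegedy [13] apply to it. This also settles the log-rank conjecture of Lovász and Saks [14] for Toeplitz matrices. For these we know of no earlier bound better than the general $O(\sqrt{\text{rank}})$ [15].

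For operations, large gaps between circuits with and without subtraction are known for circulant matrices [16], and separately for matrices of logarithmic rank over GF(2) (see [17]). A code of small memory requires Toeplitz structure and small binary rank together. We show that the gap survives both requirements and is exponential in $n$. Thus no subtraction-free linear rearrangement of the dual encoder has complexity polynomial in the code memory.

Section II finds the shortest dual encoder when subtraction is allowed. Section III counts registers without subtraction, and Section IV counts operations. Section V concludes, and the proofs are collected in the Appendix.

## II. Dual Encoders With Subtraction

### A. Codes and decoders

A *code of memory* $n\ge1$ has generator $a(x)/q(x)$ over GF(2), where

$$a(0)=q(0)=1,\qquad \gcd(a,q)=1,\qquad \deg q\le\deg a=n .$$

This covers the feed-forward and general codes of [3]. The feedback-only codes of [3] already have subtraction-free dual encoders of length $n$, and we leave them aside. The encoder starts in the zero state, the information bits $b_k$ are independent and equiprobable, and the channel is memoryless. Arithmetic is exact.

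Expand $q(x)/a(x)=\sum_{t\ge0}s_tx^t$ over GF(2), and then regard each $s_t$ as the integer 0 or 1. We have $s_0=1$, and $s_t=f(t)$ for $t\geq1$, where $f:\mathbb Z\to\{0,1\}$ is periodic. Its least period $N<2^n$ is the least $N$ with $a(x)\mid x^N+1$. Every nonzero periodic 0/1 sequence $f$ arises from a code in this way.

Let $\hat x_{c_k}$ and $\hat x_{b_k}$ be the posterior means of $(-1)^{c_k}$ and $(-1)^{b_k}$. The coded bits $c_j$ are independent given the channel output, and $b_k=\sum_{j\le k}s_{k-j}c_j$ modulo 2. Hence $\hat x_{b_k}=\prod_{j\le k}\hat x_{c_j}^{\,s_{k-j}}$. With $\xi_k=\ln\hat x_{c_k}$ and $\eta_k=\ln\hat x_{b_k}$, forward MAP decoding is the filter

$$\eta_k=\sum_{j=1}^ks_{k-j}\,\xi_j. \tag{1}$$

For an unterminated frame, this is also the bidirectional MAP output.

A *dual encoder with $m$ registers* is a real linear system

$$\mathbf v_k=A\mathbf v_{k-1}+B\xi_k,\qquad \eta_k=\xi_k+C\mathbf v_{k-1},\qquad \mathbf v_0=0,$$

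of dimension $m$ that computes (1). Equivalently, $CA^{t-1}B=s_t$ for $t\ge1$. It is *subtraction-free* if $A,B,C$ are nonnegative. Let $U$ be the least number of registers of a subtraction-free dual encoder of the code.

A *ring of length $M$* is a circular shift register with transfer function $\sum_{t\in\mathcal T}x^t/(1-x^M)$, where $\mathcal T\subseteq\{1,\dots,M\}$. It has $M$ registers and 0/1 taps. The dual encoder of [3] is one ring of length $N$ together with the direct path, so $U\le N$.

For comparison we also allow nonlinear, time-varying decoders. A *continuous decoder with $m$ registers* has a fixed initial state and computes

$$\mathbf v_k=\Phi_k(\mathbf v_{k-1},\hat x_{c_k})\in\mathbb R^m,\qquad \hat x_{b_k}=\Psi_k(\mathbf v_{k-1},\hat x_{c_k}),$$

with each $\Phi_k$ continuous. It need only be exact for inputs in $(0,1)$.

### B. The shortest dual encoder

**Example 1:** For the code $[17]_8$ we have $a(x)=1+x+x^2+x^3$ and $q(x)=1$. The construction of [3] uses four registers. Over the reals,

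$$\sum_t s_tx^t=\frac{1+x}{1-x^4}=\frac1{1-x+x^2-x^3}.$$

With one subtraction, three registers are enough:

$$\eta_k=\xi_k+\eta_{k-1}-\eta_{k-2}+\eta_{k-3}.$$

In general, write $f(t)=\sum_{\zeta\in Z}\hat f(\zeta)\zeta^t$, where $Z$ is the set of $N$th roots of unity with $\hat f(\zeta)\ne0$. We call $R=|Z|$ the *rank* of $f$. It is the dimension of the span of the shifts of $f$. Since $f$ is rational, $Z$ is invariant under Galois conjugation. If $D$ is the set of orders of the elements of $Z$, and $\varphi$ is Euler's function, then

$$R=\sum_{d\in D}\varphi(d),\qquad N=\operatorname{lcm}D. \tag{2}$$

Standard realization theory gives our benchmark.

**Theorem 1 - Shortest decoder:** Every code has a dual encoder with $R$ registers and integer taps. No continuous decoder has fewer than $R$ registers.

Proof: See Appendix A.

## III. Registers of Subtraction-Free Dual Encoders

### A. Banks of rings

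**Example 2:** Let $f(t)=1$ when $t\equiv1\pmod 6$ or $t\equiv2\pmod{10}$. A single ring needs 30 registers. The two classes are disjoint, so the bank of rings

$$1+\frac{x}{1-x^6}+\frac{x^2}{1-x^{10}}$$

is exact with 16 registers. One can find $f(t)$ by asking first for $t\bmod2$, and then for either $t\bmod3$ or $t\bmod5$. The full residue modulo 30 is never needed.

Every 0/1 sequence of small rank behaves in this way. For $r\ge16$, put

$$\delta=\frac{\ln(2r^2)}{\ln\ln r},\qquad \Lambda(r)=(2r^2)^{\ln r+2\delta^2}=\exp O\!\left(\frac{\ln^3r}{(\ln\ln r)^2}\right).$$

**Theorem 2 - Decomposition into residue classes:** Let $f$ be a periodic 0/1 sequence of rank at most $r$, where $r\ge16$. Then $f(t)$ can be determined by adaptively asking for residues $t\bmod d_0,\ t\bmod d_1,\dots$, in such a way that the product of the moduli never exceeds $\Lambda(r)$. In particular, $\mathbb Z$ is a disjoint union of residue classes, with moduli at most $\Lambda(r)$, on each of which $f$ is constant.

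Proof: See Appendix B.

For each modulus $M\le\Lambda(r)$, take one ring of length $M$, tapped at those classes of the partition that have modulus $M$ and value 1. The classes are disjoint, so the impulse responses add up to $f$. The total length is at most $\Lambda(r)^2$. Together with Theorem 1, this gives the following.

**Corollary 1 - Removal of subtraction:** If a code has a continuous decoder with at most $r$ registers, $r\ge 16$, then it has a dual encoder consisting of rings of total length at most $\Lambda(r)^2$.

Applied directly to soft symbols, this decoder only multiplies. It is therefore exact on all of $[-1,1]$, erasures included.

The exponent 3 in $\Lambda(r)$ cannot be lowered below 2. This follows from a Boolean function of Balodis et al. [18], which was applied to automata over two letters in [19].

**Proposition 1:** There is a sequence of codes with $R\to\infty$ and $\ln U\ge(\ln R)^{2-o(1)}$.

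Proof: See Appendix C.

### B. Toeplitz matrices

The deterministic communication complexity of a 0/1 matrix is the number of bits that two parties, one knowing a row and the other a column, must exchange in the worst case to learn the entry. The log-rank conjecture [14] states that it is bounded by a polynomial in the logarithm of the real rank. The next theorem does not assume periodicity.

**Theorem 3 - Log-rank bound for Toeplitz matrices:** Every finite 0/1 Toeplitz or Hankel matrix of real rank at most $r$, $r\ge16$, has deterministic communication complexity $O(\ln^3r/(\ln\ln r)^2)$. The implied constant is absolute.

Proof: See Appendix D.

## IV. Operations per Decoded Symbol

We now drop the shift-register structure. A *linear decoder* for frame length $K$ is an acyclic circuit that computes $\eta_1,\dots,\eta_K$ from $\xi_1,\dots,\xi_K$. Each gate forms $\lambda u+\mu v$ from two earlier values, with real constants $\lambda,\mu$. The decoder is *subtraction-free* if all constants are nonnegative. Its *cost* is the number of gates divided by $K$. It has *zero delay* if it produces $\eta_k$ before reading $\xi_{k+1}$.

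### A. Upper bounds

Part (a) below applies the zero-delay convolution method of [20]. Part (b) uses the standard addition-only Walsh transform (see [17]).

**Theorem 4 - Fast linear decoding:** For every code of memory $n$ and every frame length, there are zero-delay linear decoders

(a) of cost $O(n^2)$, and

(b) of cost $O(\sqrt n\,2^{n/2})$, using additions only.

Proof: See Appendix E.

### B. Lower bounds

Our lower bounds allow any delay and any amount of memory. For $X\subseteq\{0,\dots,\ell-1\}$, define the correlation

$$\Gamma_\ell(X)=\sum_{j=1}^{\ell}(-1)^{\sum_{i\in X}s_{i+j}}.$$

The following lemma combines a fourth-moment estimate with the rectangle-counting method of Nechiporuk and Pippenger [17], [21].

**Lemma 1:** Let $\ell>16$ and $1\le\Delta\le\ell/2$. Suppose that $|\Gamma_\ell(X)|\le\Delta$ whenever $1\le|X|\le4$. Then for every $K\ge2\ell$, every subtraction-free linear decoder has cost at least $\frac1{128}\sqrt{\ell/\Delta}$.

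Proof: See Appendix F.

**Theorem 5 - Exponential cost without subtraction:** There is an absolute constant $c>0$ with the following properties.

(a) Let $n=2m$ be sufficiently large, and let $\alpha$ be primitive in $\mathrm{GF}(2^m)$. Let $a(x)$ be the product of the minimal polynomials of $\alpha$ and $\alpha^3$. For every admissible $q(x)$, including $q(x)=1$, and every $K\ge2^{n/2+1}$, every subtraction-free linear decoder has cost at least $c\,2^{n/8}$.

(b) Fix $\epsilon>0$ and let $n\to\infty$. For all but a fraction $8\epsilon+o(1)$ of the codes of memory $n$, and every $K\ge2^{n/10+1}$, every subtraction-free linear decoder has cost at least $c\,2^{\epsilon n/80}$.

Proof: See Appendix G.

## V. Conclusions

We compared dual encoders with and without subtraction, for exact forward decoding of rate-1 binary codes with equiprobable inputs. Avoiding cancellation, as in [3], is optimal in memory up to a quasi-polynomial, even against nonlinear continuous decoders, once the single ring is replaced by a bank of rings. In operations, the same principle can lose an exponential factor.

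Two exponents remain undetermined. In the worst case, $\ln U$ grows as a power of $\ln R$ between 2 and 3. The worst-case subtraction-free cost lies, for even $n$, between the orders $2^{n/8}$ and $\sqrt n\,2^{n/2}$.

## VI. Appendix

### A. Proof of Theorem 1

By Galois invariance, $w(x)=\prod_{\zeta\in Z}(1-\zeta x)$ has integer coefficients. Over $\mathbb C$,

$$S(x)=\sum_{t\ge0}s_tx^t=1+\sum_{\zeta\in Z}\frac{\hat f(\zeta)\,\zeta x}{1-\zeta x}.$$

Hence $h=wS$ is a polynomial of degree at most $R$, and its coefficients are integers. The controller form of $h/w$ has $R$ registers and integer taps.

Now take a continuous decoder with $m$ registers. Let $(\xi_1,\dots,\xi_N)$ range over $(-\infty,0)^N$, and fix all later inputs. Then $\mathbf v_N$ determines

$$\eta_{N+i}=\sum_{j=1}^Nf(i-j)\,\xi_j+\text{constant},\qquad 1\le i\le N.$$

The circulant matrix $(f(i-j))$ has rank $R$. It is therefore injective on some $R$-dimensional affine subspace that meets the open orthant. On this intersection, $\mathbf v_N$ is a continuous injection into $\mathbb R^m$. Invariance of domain gives $m\ge R$. ∎

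### B. Proof of Theorem 2

We use the following result of Nisan and Szegedy [13]. If $F:\{0,1\}^b\to\{0,1\}$ is given by a real polynomial of degree at most $\delta$, and $F(\mathbf e_i)\ne F(\mathbf 0)$ for all $b$ unit vectors $\mathbf e_i$, then $b\le2\delta^2$.

*Digits.* We may assume that $f$ is not constant. For each prime power $p^e$ exactly dividing $N$, write

$$t\bmod p^e=\sum_{i<e}t_{p,i}\,p^i,\qquad 0\le t_{p,i}<p.$$

By the Chinese remainder theorem, these digits identify $\mathbb Z_N$ with a product of finite sets. For $d\mid N$, knowing $t\bmod d$ is the same as knowing the digits in

$$E(d)=\{(p,i):p^{i+1}\mid d\}.$$

Grouping the Fourier terms by order gives $f=\sum_{d\in D}f_d$, where $f_d$ is real and depends only on the digits in $E(d)$. Since $\varphi(d)\ge\sqrt{d/2}$, (2) gives $d\le2r^2$ for all $d\in D$.

*The first question.* Let $d_0$ be the largest divisor of $N$ whose prime factors are all at most $\ln r$. Each prime power dividing $N$ divides a member of $D$, so $d_0\le(2r^2)^{\ln r}$. Ask for $t\bmod d_0$. The remaining digits belong to primes larger than $\ln r$, so

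$$|E(d)\setminus E(d_0)|\le\frac{\ln d}{\ln\ln r}\le\delta\qquad(d\in D). \tag{3}$$

*Later questions.* Let $g$ be $f$ with the known digits substituted. If $g$ is constant, stop. Otherwise, let $\mathsf P_u$ denote averaging over the unknown digit $u$, and expand over sets $T$ of unknown digits:

$$g=\sum_Tg_T,\qquad g_T=\prod_{u\in T}(1-\mathsf P_u)\prod_{u\notin T}\mathsf P_u\,g.$$

Choose $T$ maximal under inclusion with $g_T\ne0$. It is nonempty, and by maximality

$$\prod_{u\in T}(1-\mathsf P_u)\,g=\sum_{T'\supseteq T}g_{T'}=g_T. \tag{4}$$

This has two consequences.

1. We have $T\subseteq E(d)$ for some $d\in D$. Otherwise the operator in (4) would annihilate the restriction of every $f_d$.
2. However the unknown digits outside $T$ are fixed, $g$ is a nonconstant function of the digits in $T$. Otherwise (4) would vanish for that setting. As $g_T$ depends only on the digits in $T$, it would then vanish identically.

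Ask for $t\bmod d$, with $d$ as in item 1, and repeat. Each round reveals a new digit, so the procedure ends.

*The number of questions.* Fix $t$, and let $T_1,\dots,T_b$ be the sets chosen for it. They are disjoint from one another and from $E(d_0)$. By item 2, for each $i$ there is a point $t^{(i)}$ that differs from $t$ only in $T_i$ and satisfies $f(t^{(i)})\ne f(t)$.

For $\mathbf z\in\{0,1\}^b$, change $t$ by copying the digits in $T_i$ from $t^{(i)}$ whenever $z_i=1$. Let $F(\mathbf z)$ be the value of $f$ at the resulting point. By (3), each $f_d$ contributes a function of at most $\delta$ of the $z_i$. Thus $\deg F\le\delta$. Also $F(\mathbf e_i)\ne F(\mathbf 0)$ for every $i$, so $b\le2\delta^2$.

The product of the moduli is therefore at most $d_0(2r^2)^{2\delta^2}\le\Lambda(r)$. The integers that produce a given complete list of answers form one residue class modulo the least common multiple of the moduli asked. These classes give the partition. ∎

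### C. Proof of Proposition 1

By [18], in the form stated in [19, Theorem 6], for each $k$ there is a function $G:\{0,1\}^m\to\{0,1\}$, with $m\le k^{O(1)}$, that has two properties. It is a sum of mutually exclusive conjunctions of at most $k$ literals. Every disjunctive normal form of $1-G$ has a term with at least $k^2/(\ln k)^{O(1)}$ literals.

Let $p_1,\dots,p_m$ be the first $m$ primes. Let $z_i(t)=1$ if $p_i\mid t$ and $z_i(t)=0$ otherwise, and put $f(t)=1-G(\mathbf z(t))$. Then $f$ is a signed sum of sequences with periods at most $p_m^k$. By (2), $R\le p_m^{2k}$, so $\ln R=O(k\ln k)$.

Take a subtraction-free dual encoder with $U$ registers. Given $\mathbf z$ with $G(\mathbf z)=0$, choose $t>U$ with $\mathbf z(t)=\mathbf z$. Since $CA^{t-1}B>0$, some walk through $t$ registers has positive weight. It contains a closed walk of some length $M\le U$. Repeating that closed walk shows that $f(t+jM)=1$ for all $j\ge0$.

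Along this progression, the bits $z_i$ with $p_i\nmid M$ take all joint values. So the at most $\log_2U$ bits with $p_i\mid M$ already force $G=0$. Hence $1-G$ has a disjunctive normal form of width at most $\log_2U$, and

$$\log_2U\ge k^2/(\ln k)^{O(1)}\ge(\ln R)^{2-o(1)}.$$

Finally, $U\to\infty$ forces $R\to\infty$ by Theorem 1 and Corollary 1. ∎

### D. Proof of Theorem 3

Reversing the columns turns a Toeplitz matrix into a Hankel matrix. So let $H=(h_{i+j})$, with $0\le i<K_1$ and $0\le j<K_2$, and put $L=K_1+K_2-1$. If $\min(K_1,K_2)\le2r^2$, one party sends its index. Assume otherwise.

*A recurrence.* Among the first $r+1$ columns, some column $\rho\le r$ is a combination of the earlier ones. Thus, for suitable reals $\gamma_j$, the numbers

$$e_i=h_{i+\rho}-\sum_{j<\rho}\gamma_jh_{i+j},\qquad 0\le i<L-\rho,$$

vanish for $i<K_1$. The columns of the $K_1\times(K_2-\rho)$ matrix $(e_{i+j})$ lie in the column space of $H$, so its rank is at most $r$.

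Suppose that $\tau\ge K_1$ is the first index with $e_\tau\ne0$. The antidiagonal $i+j=\tau$ has $\min(K_1,L-\rho-\tau)$ entries, and it determines a nonsingular triangular submatrix of that size. Since $K_1>r$, we get $\tau+\rho\ge L-r$. Whether or not such a $\tau$ exists, the recurrence therefore holds throughout $h_0,\dots,h_{L-r-1}$.

*Periodicity.* Discard any vanishing low-order coefficients $\gamma_0,\gamma_1,\dots$. The segment $h_r,\dots,h_{L-r-1}$ then satisfies a recurrence of order at most $r$ that can be run in both directions. Extend the segment by this recurrence to $f:\mathbb Z\to\mathbb R$.

The shifts of $f$ span at most $r$ dimensions, so those of $f^2-f$ span at most $r^2+r$. Hence $f^2-f$ satisfies a recurrence of order at most $r^2+r$ that can be run in both directions. It vanishes at $L-2r\ge r^2+r$ consecutive points, so it is zero. Thus $f$ is 0/1-valued. Its recurrence acts injectively on finitely many states, so $f$ is periodic, with rank at most $r$.

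*The protocol.* The row party sends $\min(i,r)$ and $\min(K_1-1-i,r)$, and the column party does likewise. With these $O(\ln r)$ bits, both learn whether $i+j<r$ or $i+j\ge L-r$. In either case they also learn $i+j$, and hence the entry.

Otherwise the entry is $f(i+j)$, and they follow Theorem 2. A question with modulus $d$ is answered by exchanging $i\bmod d$ and $j\bmod d$, which takes $2\lceil\log_2d\rceil\le4\log_2d$ bits. The total is at most $O(\ln r)+4\log_2\Lambda(r)$. ∎

### E. Proof of Theorem 4

(a) Put $w_k=\xi_k+w_{k-N}$, with $w_k=0$ for $k\le0$. Then

$$\eta_k=\xi_k+\sum_{t=1}^Ns_tw_{k-t}.$$

Split the taps into the segments $2^i\le t<2^{i+1}$, for $0\le i<n$. Whenever $2^i\mid k$, convolve the last $2^i$ values of $w$ with segment $i$ by the fast Fourier transform, carrying real and imaginary parts separately. This takes $O((i+1)2^i)$ gates. The result is added only to outputs later than $k$, so there is no delay. The cost is $O(\sum_{i<n}(i+1))=O(n^2)$.

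(b) Over GF(2) we have $s_t=\mathsf C\mathsf A^{t-1}\mathsf B$ for $t\ge1$. The $n\times n$ companion matrix $\mathsf A$ is invertible because $\deg a=n$. Hence, for $k>j$,

$$s_{k-j}=u_k\cdot v_j\pmod 2,\qquad u_k=\mathsf C\mathsf A^{k},\quad v_j=\mathsf A^{-j-1}\mathsf B.$$

For each $v\in\mathrm{GF}(2)^n$, keep the sum $\mu(v)$ of the inputs $\xi_j$ read so far with $v_j=v$. After every block of $L=\lceil\sqrt{n2^n}\rceil$ symbols, compute $\nu(u)=\sum_{u\cdot v=1}\mu(v)$ for all $u$.

This takes at most $n2^{n+1}$ additions. Indeed, writing superscripts for coordinates, let $\nu_i(u^{\le i},v^{>i},e)$ be the sum of $\mu(v)$ over the first $i$ coordinates of $v$, subject to $u^{\le i}\cdot v^{\le i}=e$. Each of these $2^{n+1}$ numbers is a sum of two values of $\nu_{i-1}$.

For $k$ in the next block, $\eta_k$ is $\nu(u_k)$ plus at most $L$ inputs from that block. The cost is $O(L+n2^n/L)=O(\sqrt n\,2^{n/2})$. ∎

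### F. Proof of Lemma 1

Delete all wires with coefficient zero. Nothing can cancel, so there is a path from $\xi_j$ to $\eta_k$ exactly when $j\le k$ and $s_{k-j}=1$.

Consider a window of times $k_0+1,\dots,k_0+2\ell$. Give the input $\xi_{k_0+\ell-i}$ the label $i\in\{0,\dots,\ell-1\}$, and the output $\eta_{k_0+\ell+j}$ the label $j\in\{1,\dots,\ell\}$. Input $i$ reaches output $j$ exactly when $s_{i+j}=1$. Since $|\Gamma_\ell(\{j-1\})|\le\ell/2$, each labeled output is reached by at least $\ell/4$ labeled inputs.

For a node of the circuit, let $I$ be the set of labeled inputs that reach it, and $J$ the set of labeled outputs that it reaches. Then $s_{i+j}=1$ on $I\times J$, and so

$$|J|\,|I|^4\le\sum_{j=1}^\ell\Big(\sum_{i\in I}(-1)^{s_{i+j}}\Big)^4\le3|I|^2\ell+|I|^4\Delta. \tag{5}$$

For the second inequality, note that at most $3|I|^2$ quadruples contain every value an even number of times. Each other quadruple contributes some $\Gamma_\ell(X)$ with $|X|\in\{2,4\}$.

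Put $\kappa=\sqrt{\ell/\Delta}$, so that $1<\kappa<\ell/4$. Call a node *heavy* if $|I|>\kappa$, and *light* otherwise. Inputs are light and labeled outputs are heavy. By (5), a heavy node has $|J|\le4\Delta$.

There are at least $\ell^2/4$ connected pairs $(i,j)$. A path joining such a pair uses a wire from a light node to a heavy node. Each such wire serves at most $4\kappa\Delta$ pairs, and each gate has at most two incoming wires. Hence at least

$$\frac{\ell^2}{32\kappa\Delta}=\frac{\ell\kappa}{32}$$

gates lie on paths from inputs of the window to outputs of the window.

No gate has this property for two disjoint windows, since it would connect an input of the later window to an output of the earlier one. There are $\lfloor K/(2\ell)\rfloor\ge K/(4\ell)$ disjoint windows, so the cost is at least $\kappa/128$. ∎

### G. Proof of Theorem 5

(a) Let $\ell=2^m-1$ and $\beta=\alpha^{-1}$. By partial fractions,

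$$s_t=\operatorname{Tr}(u\beta^t+v\beta^{3t}),\qquad t\ge1,$$

where $u,v\ne0$ because $\gcd(a,q)=1$. Thus

$$\Gamma_\ell(X)=\sum_{y\ne0}(-1)^{\operatorname{Tr}(u_Xy+v_Xy^3)},\qquad u_X=u\sum_{i\in X}\beta^i,\quad v_X=v\sum_{i\in X}\beta^{3i}.$$

The BCH code with zeros $\beta$ and $\beta^3$ has minimum distance at least 5. Hence $(u_X,v_X)\ne(0,0)$ when $1\le|X|\le4$. By the Weil-Carlitz-Uchiyama bound [22], the sum over all $y\in\mathrm{GF}(2^m)$ then has absolute value at most $2\cdot2^{m/2}$. Lemma 1 applies with $\Delta=2^{m/2+1}+1$, and gives cost $\Omega(2^{m/4})=\Omega(2^{n/8})$.

(b) We first count among all $2^{2n-1}$ pairs $(a,q)$, without requiring coprimality.

*Small bias.* This step is the shift-register argument of Alon, Goldreich, Håstad and Peralta [23]. Fix $m$ with $\epsilon n\le m\le n$, and fix $a_0$ of degree $n-m$ with $a_0(0)=1$. Let $a=a_0\pi$, where $\pi$ is uniform among the irreducible polynomials of degree $m$. There are at least $2^m/(2m)$ of these. Choose $q$ uniformly, and put $\ell=\lfloor2^{m/10}\rfloor$.

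Given $a$, the sequence $(s_t)_{t\ge1}$ is uniform on the solution space of the recurrence whose characteristic polynomial is the reciprocal $a^*$ of $a$. Take a nonempty $Y\subseteq\{1,\dots,2\ell-1\}$. The parity $\sum_{t\in Y}s_t$ is identically zero if $a^*$ divides $\sum_{t\in Y}x^t$, and is unbiased otherwise. That polynomial has at most $2\ell/m$ irreducible factors of degree $m$. Therefore

$$0\le\mathbb E\,(-1)^{\sum_{t\in Y}s_t}\le4\ell\,2^{-m}\le4\ell^{-9}. \tag{6}$$

*Correlations.* Fix a nonempty $X$ and expand $\Gamma_\ell(X)^{18}$. The term indexed by $(j_1,\dots,j_{18})$ has the form in (6), with $Y$ the support of the binary polynomial

$$\Big(\sum_{i\in X}x^i\Big)\big(x^{j_1}+\dots+x^{j_{18}}\big).$$

This polynomial vanishes only when the indices pair up, which happens for $O(\ell^9)$ terms. By (6), $\mathbb E\,\Gamma_\ell(X)^{18}=O(\ell^9)$. Markov's inequality gives

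$$\Pr\{|\Gamma_\ell(X)|>\ell^{3/4}\}=O(\ell^{-9/2}).$$

There are at most $\ell^4$ sets $X$ with $1\le|X|\le4$. So Lemma 1 applies with $\Delta=\ell^{3/4}$, except with probability $O(2^{-m/20})$. It gives cost $\Omega(\ell^{1/8})=\Omega(2^{m/80})$ for every $K\ge2^{n/10+1}$.

For each $m$ there are at most $2^{2n}$ triples $(a_0,\pi,q)$. Summing over $m\ge\epsilon n$, the exceptional triples account for a fraction $O(2^{-\epsilon n/20})$ of all pairs.

*Polynomials without a large factor.* A given polynomial of degree $k$ divides a uniform $a$ with probability at most $2^{1-k}$. There are at most $2^d/d$ irreducibles of degree $d$. The expected total degree of the irreducible factors of $a$ of degree below $\epsilon n$, counted with multiplicity, is therefore at most

$$\sum_{1\le d<\epsilon n}2^d\sum_{e\ge1}2^{1-de}\le4\epsilon n.$$

By Markov's inequality, these factors make up all of $a$ with probability at most $4\epsilon$.

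*Coprimality.* An irreducible $\pi\ne x$ of degree $d<n$ divides both $a$ and $q$ with probability $4^{-d}$, and those of degree $n$ contribute $o(1)$ in total. Since $x$ divides neither polynomial, a common factor has probability at most

$$\sum_{d\ge1}\frac{2^{-d}}d-\frac14+o(1)=\ln2-\frac14+o(1)<\frac12.$$

Restricting to coprime pairs at most doubles the exceptional fraction, to $8\epsilon+o(1)$. ∎
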